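# Training the Hidden Units of an Unknown Reaction Network at Equilibrium Can Require Exponentially Many Vesicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a chemical system have to burn fuel in order to learn? Poole, Ouldridge and Gopalkrishnan gave fuel-driven reactions that train an ensemble of vesicles, each holding a detailed balanced chemical reaction network, without being told what the vesicles contain. We ask how far this can be pushed toward equilibrium. We allow any controller that is in thermal equilibrium with $N$ vesicles and interacts only with their trainable species. If those species are binary and all appear in the data, polynomially many vesicles suffice to compete with any polynomially bounded parameters. With hidden units this fails. We construct a network with $O(n)$ species and reactions, $n$ hidden units and $n$ unknown internal bits. Every equilibrium controller, for some value of these bits, trains it on the XOR distribution with probability at most $7N/2^n$. This is tight up to a factor polynomial in $n$. In the hybrid deterministic-stochastic model, with the environment copied exactly, the original driven reactions train the same network in polynomial time using one free vesicle. Finally, we derive a trade-off between the number of vesicles and the free energy of the trained state.

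## I. Introduction

A cell can process information in two thermodynamically different ways. It can let molecules bind and unbind until the answer is the most probable state, or it can consume fuel to hold itself in a state that equilibrium would not favor. The first way needs no power and is insensitive to barrier heights. It is therefore useful to know which tasks require the second.

For sensing a concentration, Govern and ten Wolde [1] showed that an equilibrium network with $N$ receptors has fractional error at least $2/N$, whatever lies downstream. A driven network can do better by reusing its receptors. In that problem, the hardware needed at equilibrium grows only polynomially with the precision.

Generative models raise the same question. Detailed balanced chemical reaction networks (dbCRNs) can represent Boltzmann machines [2, 3] and perform inference at equilibrium [4]. Gopalkrishnan [5] showed that the equilibrium of a reversible network can encode the maximum likelihood distribution of a known log-linear model. Poole, Ouldridge and Gopalkrishnan [6] designed *potential clamping* reactions, which train dbCRNs with hidden units autonomously. Their reactions treat the dbCRN as a black box: they read the trainable species and adjust the corresponding chemical potentials. They also dissipate at steady state. The authors note that a steady state without flux is possible, but do not expect it to learn accurately. This leaves open whether a different chemistry could do the same job at equilibrium.

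In this paper we show that any such chemistry needs exponentially many vesicles in the worst case, even at constant accuracy. The hard example is one that potential clamping solves efficiently. The lower bound uses no complexity-theoretic assumption and places no limit on the controller's size, binding energies or relaxation time. We know of no earlier superpolynomial separation between equilibrium and driven learning.

The closest mathematical results concern postselection, which also produces ratios of polynomials with nonnegative coefficients [7]. Beigel [8] showed that a sequence of prioritized decisions can force exponentially large weights. Chen [9] showed that postselected algorithms cannot efficiently follow an adaptive chain of queries when the individual queries are suitably hard. In our example each step is easy at equilibrium, and only the chain is hard.

## II. Background

### A. Potentiated Detailed Balanced CRNs

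Energies are in units of $k_BT$ and logarithms are natural. A *vesicle* holds a stochastic mass-action dbCRN with a finite reachability class. As in [6], some of its species $S_1,\dots,S_d$ are *potentiated*. A molecule of the potential species $P_i$ is produced or consumed whenever a molecule of $S_i$ is. We call the remaining species *internal*.

The potentiated counts will be binary and range over a set $\mathcal X\subseteq\{0,1\}^d$. Let $h(s)=e^{-E(s)}>0$ be the Boltzmann weight of $s\in\mathcal X$ at unit potential concentrations, summed over the internal species. With $\theta_i=-\log[P_i]$ held fixed, the equilibrium distribution is

$$\pi_\theta(s)\propto h(s)\,e^{\theta\cdot s}.$$

### B. Learning

The potentiated species are divided into *visible* and *hidden* units. The environment specifies a distribution $\psi$ on the visible states that occur in $\mathcal X$. Learning means finding potentials with small loss

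$$L(\theta)=\mathbb D(\psi\,\|\,\pi_\theta^V),$$

where $\pi_\theta^V$ is the visible marginal and $\mathbb D$ is relative entropy. The Boltzmann machine learning rule [2, 3] is the identity

$$-\partial_iL=\langle\bar s_i\rangle-\langle s_i\rangle. \tag{1}$$

Here $s$ has the *free* distribution $\pi_\theta$. The *clamped* state $\bar s$ has its visible part drawn from $\psi$ and its hidden part from the corresponding conditional of $\pi_\theta$.

### C. Potential Clamping

The reversible reactions of [6] that couple a free vesicle to a clamped one are

$$P_i+S_i\ \underset{\delta}{\overset{\epsilon}{\rightleftharpoons}}\ 2P_i+S_i,\qquad P_i+\bar S_i\ \underset{\delta}{\overset{\epsilon}{\rightleftharpoons}}\ \bar S_i. \tag{2}$$

In the *hybrid model* used there, vesicles jump stochastically, while the potentials are bulk concentrations changed only by (2). With $\rho=\delta/\epsilon<1$, this gives

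$$\frac{d\theta_i}{dt}=\epsilon\left[\bar s_i(1-\rho e^{\theta_i})-s_i(1-\rho e^{-\theta_i})\right]. \tag{3}$$

The box $\|\theta\|_\infty\le\log(1/\rho)$ is invariant. A cycle that makes one $P_i$ by the first reaction and removes it by the second consumes free energy $2\log(1/\rho)$.

## III. Results Overview

We first define equilibrium controllers and show that they need only polynomially many vesicles when there are no hidden units (Theorem 1). We then introduce a dbCRN with hidden units, called the *lock*, and prove the exponential lower bound (Theorem 2). Two results show that the bound and its method are close to optimal (Theorems 3 and 4). Next we prove that the reactions (2) train the lock and keep it trained (Theorem 5). We end with the free energy that must be stored when vesicles are scarce. The proofs of the theorems are in the Supplementary Information (SI).

## IV. Equilibrium Controllers

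**Definition.** An *equilibrium controller* with $N\ge1$ vesicles consists of:

- a measurable space of controller states $z$;
- a readout $z\mapsto\theta(z)\in\mathbb R^d$;
- a finite measure $\omega(dz,\mathbf s)$ for each $\mathbf s=(s^1,\dots,s^N)\in\mathcal X^N$, not all zero.

When it is coupled to vesicles with weights $h$, the joint distribution is

$$\mathbb P_h(dz,\mathbf s)=\frac1{Z(h)}\,\omega(dz,\mathbf s)\prod_{\nu=1}^N h(s^\nu). \tag{4}$$

The controller may depend in any way on $\psi$ and on the family of possible $h$. It may not depend on which member of that family is present.

Equation (4) is the Boltzmann distribution of a system whose energy is the sum of the vesicles' free energies and an arbitrary function of $(z,\mathbf s)$. Conservation laws on $(z,\mathbf s)$ appear as zeros of $\omega$. The controller can address vesicles individually, couple them to each other, and pin them in chosen states. Like the reactions (2), it has no direct access to internal species.

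Such a controller can be far stronger than an observer with $N$ independent samples. Suppose that one unknown state of $\{0,1\}^d$ has energy $-1$ and all others have energy $0$. Let the controller have $2^d$ states, each pinning all the vesicles to one configuration. The correct state then has weight $e^N$ and each other state has weight $1$. So $O(d)$ vesicles find a configuration that sampling would need exponentially many trials to notice.

Equilibrium is also enough for learning without hidden units.

**Theorem 1.** *Suppose every potentiated species is visible, and let $\Theta\ge1$ and $0<\eta\le1$. There is an equilibrium controller with $N=\lceil d^2\Theta^4/\eta^3\rceil$ vesicles such that, for every $h$,*

$$\mathbb E\,L(\theta(z))\le\min_{\|\theta\|_2\le\Theta}L(\theta)+\eta.$$

The controller is a buffer that charges a quadratic energy when the total counts differ from their targets. This adapts the maximum entropy idea of [5] to a finite ensemble with unknown $h$.

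## V. Equilibrium Learning with Hidden Units

### A. The Lock

The lock has visible bits $A,B$ and hidden bits $x_1,\dots,x_n$. Each bit is one molecule with an off form and an on form, such as $X_j^0$ and $X_j^1$. The on forms are potentiated, so $d=n+2$.

The internal species are a pointer, with forms $F,C_0,\dots,C_n,D_1,\dots,D_n$, and catalysts $Y_j^0,Y_j^1$. Each vesicle holds one copy of $Y_j^{a_j}$ for each $j$. We call $a\in\{0,1\}^n$ the *secret*. Omitting the potential species, the reactions are

$$\begin{aligned}
F+X_j^0&\rightleftharpoons F+X_j^1, &&\text{(R1)}\\
F+A^b+B^{1-b}&\rightleftharpoons C_0+A^{b'}+B^{b'}, &&\text{(R2)}\\
C_{j-1}+X_j^b+Y_j^b&\rightleftharpoons C_j+X_j^b+Y_j^b, &&\text{(R3)}\\
C_{j-1}+X_j^b+Y_j^{1-b}&\rightleftharpoons D_j+X_j^b+Y_j^{1-b}, &&\text{(R4)}
\end{aligned}$$

for $1\le j\le n$ and $b,b'\in\{0,1\}$. We use the reachability class that contains the states with pointer $F$ and $A\ne B$. Set

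$$w_\ell=1-\frac{\ell}{2n}\quad(0\le\ell<n),\qquad w_n=\frac1{50},\qquad c=\frac{w_n}{n+1}.$$

Each $C_j$ has Boltzmann weight $c$, each $D_j$ has weight $w_{j-1}-jc$, and all other species have weight $1$. Every right-to-left rate constant is $1$, and detailed balance fixes the others.

When $A=B$, the pointer scans $x$ until it meets a mismatch with $a$. Let $\ell(x,a)$ be the length of their common prefix, which is the LeadingOnes function of evolutionary computation [10]. We show in SI A that

$$h_a(A,B,x)=\begin{cases}1,&A\ne B,\\ w_{\ell(x,a)},&A=B.\end{cases} \tag{5}$$

The environment is the XOR distribution also used in [6], which is uniform on $(0,1)$ and $(1,0)$. Each further correct digit of $x$ makes the unwanted states $A=B$ less likely. We say that the lock is *trained* if $L_a(\theta)\le1/5$. A loss below $1/25$ is attainable for every secret.

### B. The Lower Bound

**Theorem 2.** *Take any equilibrium controller with $N$ vesicles, and let $p_a$ be the probability that its readout trains the lock with secret $a$. Then*

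$$\min_a p_a\le\frac{7N}{2^n}\qquad\text{and}\qquad 2^{-n}\sum_ap_a\le6\sqrt{\frac{N}{2^n}}.$$

Thus success with probability $2/3$ requires $N\ge2^n/81$, even for a random secret.

The intuition is as follows. A controller state that announces the answer $b$ must become unfavorable if the secret first differs from $b$ at position $t$. To arrange this, it holds some vesicles at strings that branch away from $b$ at position $t$, since such a secret raises their energy. But the same secret lowers the energy of the vesicles that test later positions of $b$. The group for position $t$ must outweigh all the later groups together, so the group sizes grow geometrically.

The proof covers arbitrary controllers through a mean value inequality. As a function of the secret, a vesicle's energy is superharmonic for a suitable random walk, up to an exponentially small error. Sums of such energies inherit this property. The obstruction resembles Earnshaw's theorem that fixed charges cannot trap another charge [11].

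The scanning pointer is not essential. The first bound of Theorem 2 also holds for a family of restricted Boltzmann machines on a fixed graph. In that family, $A,B,x$ have trainable biases and are joined to $2n+2$ internal units by unknown weights of size $O(n)$ (SI B).

### C. Matching Constructions

**Theorem 3.**

*(a) Let $0<\eta\le1$ and $J\ge1$. For each $\mathcal X$ and $\psi$ there is an equilibrium controller with $O\big(2^dJ\eta^{-2}(d+\log J)\big)$ vesicles such that, whenever $\max E-\min E\le J$, its readout has loss at most $\inf L+\eta$ with probability at least $0.99$.*

*(b) For each $1\le k\le n$ there is an equilibrium controller with $O(2^kn^3)$ vesicles that trains the lock with probability at least $2^{k-n-1}$ for every secret.*

Together with Theorem 2, part (a) shows that the worst-case ensemble size is $2^d$ up to polynomial factors, at a fixed small tolerance and a fixed energy range $J\ge4$. Part (b) shows that the bound $7N/2^n$ is tight up to a polynomial factor throughout its range.

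Mean value inequalities also characterize the general problem of identifying a vesicle at equilibrium. Let $E_a:\mathcal X\to[0,J]$, $a\in\mathcal A$, be any finite family with at least two members. A controller *identifies* the family if some function of $z$ equals $a$ with probability at least $2/3$ for each $a$. A *circulation* is a probability distribution $K$ on ordered pairs $a\ne b$ whose two marginals agree. Define

$$\kappa=\min_K\ \sum_a\ \max_{s\in\mathcal X}\ \sum_bK(a,b)\,[E_b(s)-E_a(s)].$$

**Theorem 4.** *Identification at equilibrium is possible exactly when $\kappa>0$. The least sufficient number $N$ of vesicles then satisfies*

$$\frac{\log2}{3\kappa}\le N\le\left\lceil\left(\frac{16J^2}{\kappa^2}+\frac2\kappa\right)\log(2|\mathcal A|)\right\rceil.$$

## VI. Driven Learning with One Free Vesicle

We now couple one free lock to one clamped lock through (2). We assume that the environment is copied exactly, which is the ideal limit of the first stage of the architecture in [6]. The visible bits of the clamped lock therefore switch between $(0,1)$ and $(1,0)$, and we take the switching rate to be $1$. Its pointer stays at $F$ and its hidden bits follow (R1). Only the free vesicle has dynamics that depend on the secret.

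**Theorem 5.** *In the hybrid model with exact copying, set $\rho=10^{-7}n^{-3}$. There are $\epsilon$ and $t_0$, with $1/\epsilon$ and $t_0$ bounded by polynomials in $n$, for which the following holds. For every secret, all initial vesicle states, all initial concentrations in $[\rho,1/\rho]$, and every $t\ge t_0$,*

$$\Pr\big[L_a(\theta(t))\le1/25\big]\ge0.99.$$

Neither an infinite ensemble nor an infinite separation of timescales is used. The bound holds at every late time, so it also holds in any stationary distribution on the invariant box. Theorems 2 and 5 thus compare steady states with the same access to the vesicles. A fuel supplying $2\log(1/\rho)=O(\log n)$ per cycle reduces the number of vesicles that must carry the secret from $\Omega(2^n)$ to one.

## VII. Thermodynamics of Learning

A closed system can also learn transiently, by spending free energy present in its initial condition. Theorem 2 constrains this case too. If a system with equilibrium distribution $\mathbb P_a$ is in a distribution $\mathbb Q$, its excess free energy is $\Delta F=\mathbb D(\mathbb Q\|\mathbb P_a)$ [12].

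**Corollary 6.** *For every equilibrium controller with $N$ vesicles there is a secret with the following property. Any distribution of the system whose readout trains the lock with probability at least $1-\alpha$ has*

$$\Delta F\ge(1-\alpha)\big(n\log2-\log(7N)\big)-\log2.$$

**Proof:** Choose $a$ with $p_a\le7N/2^n$. Data processing applied to the event of training gives $\mathbb D(\mathbb Q\|\mathbb P_a)\ge(1-\alpha)\log(1/p_a)-\log2$. ∎

Conversely, condition the equilibrium of Theorem 3(b) on training. The resulting distribution has $\alpha=0$ and $\Delta F\le(n-k+1)\log2$. So for training with certainty and $N\le2^n$, the optimal worst-case trade-off is

$$\Delta F+\log N=n\log2\pm O(\log n).$$

For $N$ too small to apply Theorem 3(b), a uniformly random guess gives the same conclusion. Up to the error term, each bit of free energy saved doubles the required ensemble.

## VIII. Discussion

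The dissipation in the architecture of [6] cannot be removed by redesigning its controller, unless one accepts exponentially many vesicles or gives up treating the network as a black box. The lock also shows where the difficulty lies. Its clamped distribution does not depend on the secret, so all the information comes from the free term of (1), which suppresses states that the data do not contain. Equilibrium is good at finding a configuration of unusually low energy, as the example in Section IV shows. Training the lock requires finding a configuration where the unwanted states have unusually high energy.

The results have several limits. The lower bound is for the worst case and requires something about the vesicle to be unknown, since otherwise the answer could be built into the readout. Corollary 6 bounds stored free energy rather than a rate of entropy production. Theorem 5 concerns only the lock, assumes exact copying and bulk potentials, and has unoptimized constants. The controllers in Theorems 3 and 4 may themselves be exponentially large. It would be interesting to estimate $\kappa$ for natural families, such as promoters with unknown cooperative binding energies.

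## IX. Supplementary Information

### A. The Equilibrium Distribution of the Lock

Let $\sigma(y)=1/(1+e^{-y})$, and write

$$\phi_j=(2a_j-1)\theta_j,\qquad r_j=\sigma(\phi_j),\qquad\theta_\pm=\frac{\theta_A\pm\theta_B}2,\qquad\Phi=\log(100n).$$

**Claim 1:** Equation (5) holds, and

$$L_a(\theta)=\log(\cosh\theta_-+\bar w\cosh\theta_+),\qquad \bar w=1-\sum_{t=1}^n(w_{t-1}-w_t)\,r_1\cdots r_t. \tag{6}$$

Moreover:

1. If $L_a(\theta)<\log(5/4)$, then $\phi_j>0$ for all $j$.
2. If $|\theta_A|,|\theta_B|\le1/10$ and $\phi_j\ge\Phi$ for all $j$, then $L_a(\theta)<1/25$.

**Proof:** When $A\ne B$, the pointer is $F$ and the weight is $1$. When $A=B$, the string $x$ is frozen. With $\ell=\ell(x,a)$, the pointer then ranges over $C_0,\dots,C_\ell$, together with $D_{\ell+1}$ if $\ell<n$. These weights sum to $w_\ell$, which proves (5).

Under the product distribution proportional to $\exp(\sum_j\theta_jx_j)$, we have $\Pr[\ell\ge t]=r_1\cdots r_t$. So $\bar w$ is the mean of $w_\ell$. The visible states $(1,0),(0,1),(1,1),(0,0)$ have weights proportional to $e^{\theta_-},e^{-\theta_-},\bar we^{\theta_+},\bar we^{-\theta_+}$. This gives (6).

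For item 1, $L_a\ge\log(1+\bar w)$ forces $\bar w<1/4$. Since $\bar w\ge\frac12(1-r_1\cdots r_n)$, every $r_j$ exceeds $1/2$.

For item 2, $r_1\cdots r_n\ge0.99$, so $\bar w\le0.03$. Hence $L_a\le\log(1.03\cosh0.1)<1/25$. ∎

Kinetic constraints do not let a controller escape the form (4) on the lock. Consider a detailed balanced system started at a fixed $(z,\mathbf s)$, whose vesicles change only through (R1)–(R4). Suppose that the controller permits or forbids each change of $(z,\mathbf s)$ according to the values before and after, and does not block the internal reactions. States with the same $s$ are connected by (R3) and (R4). The changes of $s$ offered by (R1) and (R2) are the same for every secret. The joint reachability class is therefore determined by a set of pairs $(z,\mathbf s)$ that does not depend on $a$, and this set can be absorbed into $\omega$.

### B. Proof of the Lower Bound

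Put

$$\Delta_t=\log\frac{w_{t-1}}{w_t}>0,\qquad\gamma_j=\sum_{t=j}^n2^{-t}\Delta_t.$$

The sequence $\gamma_j$ is positive and decreasing. Since $\sum_t\Delta_t=\log50<4$, we have $\gamma_j\le4\cdot2^{-j}$. By (5),

$$E_a(s)=\mathbf 1[A=B]\sum_{t=1}^n\Delta_t\,\mathbf 1[\ell(x,a)\ge t].$$

For a function $f$ of the secret, let $(\Pi_kf)(a)$ be its average over the strings that share their first $k$ digits with $a$.

**Claim 2:** For each $1\le m\le n$ there are $\lambda_0,\dots,\lambda_{m-1}\ge0$, summing to $1$, such that for every $s$ the function $f(a)=E_a(s)$ satisfies

$$\sum_{k=0}^{m-1}\lambda_k\,(\Pi_kf-f)\le\gamma_m\quad\text{pointwise}.$$

This is a truncated form of the fact that strictly ultrametric matrices are Green's functions of random walks [13]. We prove it directly.

**Proof:** Define the weights by $\lambda_0+\dots+\lambda_{j-1}=\gamma_m/\gamma_j$ for $1\le j\le m$. They are nonnegative and sum to $1$.

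If $A\ne B$, then $f=0$ and there is nothing to prove. Otherwise let $\chi(a)=2^n\mathbf 1[a=x]$. Then $\Pi_t\chi=2^t\mathbf 1[\ell(x,\cdot)\ge t]$, and in particular $\Pi_0\chi=1$. With $H_j=\Pi_j-\Pi_{j-1}$,

$$f=\sum_{t=1}^n2^{-t}\Delta_t\,\Pi_t\chi=\gamma_1+\sum_{j=1}^n\gamma_jH_j\chi.$$

Because $\Pi_k\Pi_j=\Pi_{\min(j,k)}$, the operator $(I-\Pi_k)H_j$ equals $H_j$ when $j>k$ and vanishes otherwise. Set $\beta_j=\gamma_{\max(j,m)}$ for $j\le n$, and $\beta_{n+1}=0$. Summation by parts gives

$$\sum_k\lambda_k(I-\Pi_k)f=\sum_{j=1}^n\beta_jH_j\chi=-\gamma_m+\sum_{j=1}^n(\beta_j-\beta_{j+1})\,\Pi_j\chi\ \ge\ -\gamma_m.\qquad∎$$

**Proof of Theorem 2:** Write $\mathbb P_a$ and $Z_a$ for the distribution and normalizer in (4) with $h=h_a$. Let $\mathcal Z_a$ be the set of controller states whose readout satisfies $(2a_j-1)\theta_j>0$ for all $j$. These sets are disjoint. By Claim 1, $p_a\le q_a:=\mathbb P_a(\mathcal Z_a)$, so it suffices to bound $q_a$.

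*Worst case.* We may assume that $4N<2^n$ and that every $q_a$ is positive. Define

$$U_a(b)=\mathbb E_a\Big[\sum_{\nu=1}^NE_b(s^\nu)\ \Big|\ z\in\mathcal Z_a\Big].$$

By (4) and Jensen's inequality,

$$Z_b\,\mathbb P_b(\mathcal Z_a)=Z_aq_a\,\mathbb E_a\Big[e^{\sum_\nu(E_a-E_b)(s^\nu)}\ \Big|\ z\in\mathcal Z_a\Big]\ \ge\ Z_aq_a\,e^{U_a(a)-U_a(b)}.$$

Fix $b$ and sum over the $2^{n-k}$ strings $a$ that share its first $k$ digits. By disjointness, the left side sums to at most $Z_b$. The inequality of arithmetic and geometric means gives

$$\log Z_b\ge(n-k)\log2+\operatorname*{avg}_{a:\ \ell(a,b)\ge k}\big[\log Z_a+\log q_a+U_a(a)-U_a(b)\big].$$

Now average over all $b$. The partition functions cancel, leaving

$$\operatorname*{avg}_a\log q_a\le-(n-k)\log2+\operatorname*{avg}_a\big[(\Pi_kU_a)(a)-U_a(a)\big]. \tag{7}$$

Each $U_a$ is a nonnegative combination, with total weight $N$, of the functions in Claim 2. Multiplying (7) by $\lambda_k$ and summing over $k\le m-1$ therefore yields

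$$\operatorname*{avg}_a\log q_a\le-(n-m+1)\log2+4N2^{-m}.$$

Choose $m\le n$ so that $y=4N2^{-m}$ lies in $[1/2,1)$. The function $e^y/(2y)$ decreases on this interval, so

$$\min_aq_a\le\frac{4N}{2^n}\cdot\frac{e^y}{2y}\le\frac{4\sqrt e\,N}{2^n}<\frac{6.6\,N}{2^n}. \tag{8}$$

*Average case.* We may assume that $N<2^n/36$. Equation (4) gives

$$\mathbb D(\mathbb P_a\|\mathbb P_b)=\mathbb E_a\sum_\nu(E_b-E_a)(s^\nu)+\log Z_b-\log Z_a. \tag{9}$$

Let $V_k$ be the mean of (9) over uniformly random pairs with $\ell(a,b)\ge k$. The partition functions again cancel, and Claim 2 gives $\sum_k\lambda_kV_k\le N\gamma_m$. So some $k<m$ has $V_k\le4N2^{-m}$.

For such a random pair, consider the event $z\in\mathcal Z_a$. If $z$ is drawn from $\mathbb P_a$, its probability is $\bar q=\operatorname{avg}_aq_a$. If $z$ is drawn from $\mathbb P_b$, its probability is some $q'\le2^{k-n}$, by disjointness. Data processing and the Hellinger lower bound on relative entropy give $(\sqrt{\bar q}-\sqrt{q'})^2\le V_k$. Hence

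$$\bar q\le2q'+2V_k\le2^{m-n}+8N2^{-m}.$$

Choose $2^m$ within a factor $\sqrt2$ of $\sqrt{8N2^n}$. Then $1\le m\le n$, and the right side is at most $6\sqrt{N/2^n}$. ∎

**Restricted Boltzmann machines.** Consider the following $2n+2$ disjoint subcubes of $\{0,1\}^d$. Two of them fix $(A,B)$ to be $(0,1)$ or $(1,0)$. Each of the others fixes a common value of $A$ and $B$ and the position of the first mismatch between $x$ and $a$. By (5),

$$50\,h_a(s)=\prod_{\mathcal C}\big(1+b_{\mathcal C}\mathbf 1[s\in\mathcal C]\big)$$

for constants $0<b_{\mathcal C}\le49$.

For each subcube, introduce an internal binary unit whose on state has energy $(2n+10)\operatorname{dist}(s,\mathcal C)-\log b_{\mathcal C}$. Hamming distance to a subcube is affine in $s$, so this defines a restricted Boltzmann machine. Using one unit per subcube is a standard device [14].

Summing out these units gives $50h_a(s)e^{\xi(s)}$, where $0\le\xi\le98(n+1)e^{-2n-10}$. For $N\le2^n$, probabilities in (4) change by a factor of at most $e^{N\max\xi}<1.01$, and losses change by less than $0.01$. Since $0.21<\log(5/4)$ and $1.01\times6.6<7$, Claim 1 and (8) give the bound $7N/2^n$ for this family too.

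### C. Proofs for the Equilibrium Constructions

**Proof of Theorem 1:** Let $q$ be the mean of $\psi$ and let $\lambda=\eta/\Theta^2$. The controller state is $z=\sum_\nu(s^\nu-q)$. Its energy is $\|z\|^2/(2\lambda N)$ and its readout is $\theta(z)=-z/(\lambda N)$.

Let $\theta^*$ minimize the strongly convex function $L_\lambda=L+\lambda\|\theta\|^2/2$. Then $\langle s\rangle_{\theta^*}-q=-\lambda\theta^*$. Put $z'=\sum_\nu(s^\nu-\langle s\rangle_{\theta^*})$, so that $z=z'-\lambda N\theta^*$. Expanding the square shows that (4) is proportional to

$$e^{-\|z'\|^2/(2\lambda N)}\prod_\nu\pi_{\theta^*}(s^\nu).$$

Under the product distribution, $\mathbb E\|z'\|^2\le Nd/4$. Reweighting by a decreasing function of $\|z'\|^2$ cannot increase this mean. Thus $\mathbb E\|\theta(z)-\theta^*\|^2\le d/(4\lambda^2N)$.

The Hessian of $L_\lambda$ is a covariance matrix plus $\lambda I$, so its norm is at most $d/4+1$. Therefore

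$$\mathbb E\,L(\theta(z))\le L_\lambda(\theta^*)+\frac{(d/4+1)\,d}{8\lambda^2N}\le\min_{\|\theta\|_2\le\Theta}L+\frac\eta2+\frac\eta2.\qquad∎$$

**Proof of Theorem 3:** (a) Fix $s_0\in\mathcal X$. For each $s\ne s_0$ and each integer $i$ with $|i|\le J+1$, confine a group of vesicles to $\{s_0,s\}$ and add energy $i$ to $s$. These vesicles are independent, and each occupies $s$ with probability $\sigma(E(s_0)-E(s)-i)$. Let $z$ record the occupied fractions, at no further energy cost.

Suppose there are $G$ groups, each of size $\lceil5000\eta^{-2}\log(200G)\rceil$. By Hoeffding's inequality, all the fractions are within $\eta/100$ of their means with probability at least $0.99$.

For each $s$, some group has its mean in $[\sigma(-1/2),\sigma(1/2)]$. Use the group whose observed fraction is closest to $1/2$. Both its fraction and its mean lie in $[0.35,0.65]$, where $\sigma^{-1}$ is $5$-Lipschitz. This determines $E(s)-E(s_0)$ to within $\eta/20$, and hence determines $L$ to within $\eta/10$ uniformly in $\theta$. Let the readout minimize the estimated loss to within $\eta/2$.

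(b) Apply the same estimate with $J=4$ and $\eta=1/n$, but only to the $2^k$ states with $A=B=0$ and $x_{k+1}=\dots=x_n=0$. Among these, the state that agrees with $a$ in its first $k$ digits has the largest energy. The margin is at least $\Delta_k\ge1/(2n)$, so the controller finds these digits with probability at least $0.99$.

Let $z$ also contain $n-k$ uniformly random bits, used as a guess for the other digits. Read out $\theta_A=\theta_B=0$ and $\theta_j=\pm\Phi$ according to the resulting string. By Claim 1, the lock is trained whenever that string is $a$. ∎

**Proof of Theorem 4:** If a controller identifies the family, data processing gives $\mathbb D(\mathbb P_a\|\mathbb P_b)\ge\frac13\log2$ for $a\ne b$. Average (9) over an optimal circulation. The partition functions cancel, and we obtain $\frac13\log2\le N\kappa$.

Now suppose $\kappa>0$. By the minimax theorem, there are distributions $\mu_a$ on $\mathcal X$ such that $\Gamma(a,b)=\langle E_b-E_a\rangle_{\mu_a}$ has mean at least $\kappa$ under every circulation. The edge lengths $\Gamma(a,b)-\kappa$ therefore have no negative cycle. Shortest-path distances $y_a$ from a fixed vertex satisfy

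$$\Gamma(a,b)+y_a-y_b\ge\kappa\qquad(a\ne b).$$

This step is the cyclic monotonicity argument of Rochet [15].

Take $N$ equal to the stated upper bound. For each $a$, draw $\mathbf s_a\in\mathcal X^N$ with independent entries from $\mu_a$. By Hoeffding's inequality, each of the inequalities

$$\sum_\nu(E_b-E_a)(s_a^\nu)\ge N\big(\Gamma(a,b)-\kappa/2\big)$$

fails with probability at most $e^{-N\kappa^2/(8J^2)}\le(2|\mathcal A|)^{-2}$. Fix a draw for which all of them hold.

Let controller state $a$ pin the vesicles to $\mathbf s_a$, with weight $\omega=\exp\big(\sum_\nu E_a(s_a^\nu)-Ny_a\big)$. If the true member is $b$, then state $b$ has total weight $e^{-Ny_b}$. Every other state has total weight at most $e^{-Ny_b-N\kappa/2}$. Since $|\mathcal A|e^{-N\kappa/2}\le1/2$, state $b$ has probability at least $2/3$. ∎

### D. Potential Clamping Trains the Lock

Let $\Lambda=\log(1/\rho)$, and note that $\Phi+2\le\Lambda$. All estimates below are on the box $\|\theta\|_\infty\le\Lambda$.

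Average the bracket in (3) over the stationary distributions of the two vesicles at fixed $\theta$. By (1), the result is

$$\begin{aligned}f_i(\theta)&=\langle\bar s_i\rangle(1-\rho e^{\theta_i})-\langle s_i\rangle(1-\rho e^{-\theta_i})\\&=-(1-\rho e^{-\theta_i})\,\partial_iL_a-2\rho\langle\bar s_i\rangle\sinh\theta_i.\end{aligned} \tag{10}$$

Here $\langle\bar s_i\rangle$ is $1/2$ for a visible unit and $\sigma(\theta_i)$ for a hidden unit. Covariances of binary variables are at most $1/4$ in absolute value, and $\rho e^{\pm\theta_i}\le1$. The first line of (10) thus gives $\sum_k|\partial_kf_i|\le(d+9)/4\le d$. So $f$ is $d$-Lipschitz in the maximum norm.

**Claim 3:**

1. If $|\theta_A|\ge\max(|\theta_B|,1/20)$, then $\operatorname{sign}(\theta_A)f_A\le-\rho/20$. The same holds with $A$ and $B$ exchanged.
2. If $|\theta_A|,|\theta_B|\le1/10$, $\phi_i\ge\Phi$ for all $i<j$, and $\phi_j\le\Phi+1$, then $(2a_j-1)f_j\ge\rho/3$.

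**Proof:** For item 1, both $\theta_-$ and $\theta_+$ are zero or have the sign of $\theta_A$. By (6), the same is true of $\partial_AL_a$. The remaining term in (10) is $-\rho\sinh\theta_A$, which gives the bound.

For item 2, equation (10) reads

$$(2a_j-1)f_j=(1-\rho e^{-\theta_j})\Big(-\frac{\partial L_a}{\partial\phi_j}\Big)-2\rho\,\sigma(\theta_j)\sinh\phi_j, \tag{11}$$

where, by (6),

$$-\frac{\partial L_a}{\partial\phi_j}=e^{-L_a}\cosh\theta_+\,(1-r_j)\sum_{t\ge j}(w_{t-1}-w_t)\,r_1\cdots r_t.$$

Under the hypotheses, $e^{-L_a}\cosh\theta_+\ge1/3$ and $r_1\cdots r_{j-1}\ge0.99$. Also $w_{j-1}-w_j\ge1/(2n)$. Keeping only the term $t=j$ gives $-\partial L_a/\partial\phi_j\ge r_j(1-r_j)/(7n)$.

If $\phi_j\le-1$, the first term of (11) is nonnegative. Since $\sigma(\theta_j)\ge e^{-|\phi_j|}/2$, the second is at least $\rho(1-e^{-2})/2>\rho/3$.

Otherwise $|\phi_j|\le\Phi+1$, so $e^{|\phi_j|}\le272n$. Then $r_j(1-r_j)\ge1/(1100n)$ and $1-\rho e^{-\theta_j}\ge1/2$. So (11) is at least

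$$\frac1{15400\,n^2}-272\,n\rho\ \ge\ \frac\rho3.\qquad∎$$

Use the slow time $\tau=\epsilon t$, and set

$$T=\frac{(25+8n)\Lambda}{\rho},\qquad y(\tau)=\theta(0)+\int_0^\tau f(\theta(\tau'))\,d\tau'.$$

**Claim 4:** There is an $\epsilon$, with $1/\epsilon$ bounded by a polynomial in $n$, such that for every secret and every initial state,

$$\Pr\Big[\sup_{\tau\le T}\|\theta(\tau)-y(\tau)\|_\infty\le\frac{\rho}{100d}\Big]\ge0.99.$$

**Proof:** We use the Poisson equation method of stochastic approximation [16]. Let $\mathcal G_\theta$ be the generator of either vesicle at fixed $\theta$. Its total jump rates are at most $R=(n+4)/\rho+1/c$. Put

$$t_1=\frac{n+1}{c\rho},\qquad H=2t_1(2+Rt_1).$$

We first show that

$$\mathcal G_\theta u=-g\quad\Longrightarrow\quad\max u-\min u\le H\|g\|_\infty. \tag{12}$$

Consider the free vesicle. Away from $F$, the pointer performs a birth–death chain on at most $n+1$ states. Their weights are each at least $c$ and sum to at most $1$. Every rate toward $F$ is at least $\rho$. The mean time to move one step toward $F$ is the weight at or beyond the current state, divided by the product of that state's weight and its rate toward $F$. This is at most $1/(c\rho)$. So the mean return time to $F$ is at most $t_1$.

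At a state away from $F$, the value of $u$ equals its expected value on return plus the expected integral of $g$ until then. The integral contributes at most $t_1\|g\|_\infty$ in absolute value. Substituting this into the equation at the $F$ states gives $\mathcal G^F_\theta u=-g^F$, with $\|g^F\|_\infty\le(1+Rt_1)\|g\|_\infty$. Here $\mathcal G_\theta^F$ generates the chain watched only while the pointer is $F$.

That chain is a product of $n+1$ independent two-state chains, because $x$ is frozen during an excursion and the rates of (R2) do not involve $x$. The two rates of each hidden bit sum to at least $1$. The visible pair switches in each direction at rate at least $c\rho/2$, by passing through $(0,0)$. Two copies of the product can therefore be coupled to meet in mean time at most $t_1$. Hence $u$ varies by at most $2t_1\|g^F\|_\infty$ over the $F$ states, and (12) follows. The clamped vesicle is itself a product of two-state chains whose rates sum to at least $1$, so it also satisfies (12).

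Each coordinate of $\theta-y$ is the difference of two integrals $\epsilon\int g_\theta\,dt$, with

$$g_\theta=(\bar s_i-\langle\bar s_i\rangle)(1-\rho e^{\theta_i})\qquad\text{or}\qquad g_\theta=(s_i-\langle s_i\rangle)(1-\rho e^{-\theta_i}).$$

In both cases $g_\theta$ has stationary mean zero, $|g_\theta|\le1$, and $|\partial_kg_\theta|\le2$. Let $u_\theta$ be the solution of $\mathcal G_\theta u_\theta=-g_\theta$ that vanishes at a fixed state. It is smooth in $\theta$, and $|u_\theta|\le H$ by (12). Differentiating gives

$$\mathcal G_\theta\,\partial_ku_\theta=-\partial_kg_\theta-(\partial_k\mathcal G_\theta)u_\theta.$$

The derivative of each jump rate is at most that rate in absolute value. So (12) also gives $|\partial_ku_\theta|\le H(2+RH)$.

Apply Dynkin's formula to $u_{\theta(t)}$, evaluated at the vesicle's current state:

$$\int_0^tg_\theta\,dt'=u(0)-u(t)+M_t+\int_0^t\nabla_\theta u_\theta\cdot\dot\theta\,dt'.$$

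Here $M$ is a martingale with $\mathbb EM_t^2\le tRH^2$, and $|\dot\theta_k|\le\epsilon$ by (3). Doob's inequality yields

$$\mathbb E\sup_{t\le T/\epsilon}\Big|\epsilon\int_0^tg_\theta\,dt'\Big|\le2\epsilon H+2H\sqrt{\epsilon TR}+\epsilon TdH(2+RH).$$

The quantities $d,1/\rho,T,R,H$ are all bounded by polynomials in $n$. Sum over the $2d$ integrals and apply Markov's inequality with a sufficiently small inverse-polynomial $\epsilon$. ∎

**Proof of Theorem 5:** Work on the event of Claim 4. Let $\hat y$ be $y$ with each coordinate clipped to $[-\Lambda,\Lambda]$. Then $\|\hat y-\theta\|_\infty\le\rho/(100d)$, so the Lipschitz bound gives

$$\Big\|\frac{dy}{d\tau}-f(\hat y)\Big\|_\infty\le\frac\rho{100}.$$

By Claim 3(1), $\max(|y_A|,|y_B|)$ decreases at rate at least $\rho/25$ whenever it is at least $1/20$. It is therefore at most $1/20$ from slow time $25\Lambda/\rho$ until $T$.

Now proceed by induction on $j$. Suppose that from some time onward the visible bound holds and $(2a_i-1)y_i\ge\Phi+1$ for all $i<j$. By Claim 3(2), $(2a_j-1)y_j$ then increases at rate at least $\rho/4$ whenever it is at most $\Phi+1$. It is never below $-\Lambda-1$. So it reaches $\Phi+1$ within a further slow time $8\Lambda/\rho$, and it stays at or above that value until $T$.

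At slow time $T$ we therefore have $|\theta_A|,|\theta_B|\le1/10$ and $\phi_j\ge\Phi$ for all $j$. Claim 1 gives $L_a<1/25$. Set $t_0=T/\epsilon$. The argument holds from every initial state in the invariant box, so for any $t\ge t_0$ we may apply it starting at time $t-t_0$. ∎
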